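# How to Boost a Multiclass Learner That Is Barely Better than Random Guessing on Tuples of Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a problem with $K$ groups, AdaBoost.M1W (also known as SAMME) asks its base classifiers only for an accuracy above $1/K$. This is known to be too little for boosting. We show that it is enough if the base learner keeps this accuracy on tuples of $\lceil\log_2K\rceil$ examples, where the label of a tuple, still one of $K$ groups, is computed from the labels of its members. More exactly, accuracy $\rho$ on $m$-tuples can always be boosted to lists of $\ell<K$ groups if and only if $\rho>\max\{1/K,(\ell+1)^{-m}\}$. For $m=\lceil\log_2K\rceil$ and $\rho=(1+\eta)/K$ with $0<\eta\le1$, our algorithm AdaBoost.M1T reaches error $\varepsilon$ with $O(\eta^{-2}\log^2K\,\log(K/\varepsilon))$ calls. This is optimal up to a constant factor if $K$ is a power of two and $\varepsilon\le\min\{1/K,1/8\}$. For base classifiers of a given description size, the number of examples is also polylogarithmic in $K$. As a consequence, weak and strong learnability in polynomial time coincide for multiclass families that are closed under products. These include decision trees with fixed $K$, branching programs and networks with one hidden layer.

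## 1 Introduction

A classifier is a map $h:X\to G$ from a set of objects to the groups $G=\{1,\dots,K\}$. Random guessing has accuracy $1/K$. A boosting algorithm receives a learning set $\mathcal L=\{(x_1,g_1),\dots,(x_N,g_N)\}$, calls a base learner several times and combines the base classifiers that it obtains. We assume throughout that $g_i=c(x_i)$ for an unknown target $c$. For two groups, a learner that beats random guessing under every distribution can be boosted to arbitrary accuracy [20].

For more groups, AdaBoost.M1 [12] still needs accuracy above $1/2$. Eibl and Pfeiffer [10] wanted to lower this demand to $1/K$. Their algorithm AdaBoost.M1W gives a base classifier with error rate $\epsilon$ the weight

$$\alpha=\ln\frac{(K-1)(1-\epsilon)}{\epsilon}.$$

They proved an exponential decrease of the *guessing error*, the proportion of examples whose true group gets less than the share $1/K$ of the vote. The same algorithm was later derived under the name SAMME [22].

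A small guessing error does not imply a small error rate, and later theory showed that no other algorithm can close this gap [18]. A learner that narrows every object down to two candidates has accuracy $1/2$ without knowing which one is right. In general, accuracy $\rho$ can be boosted to a list of fewer than $1/\rho$ groups and no further [5]; see also [4]. The known positive results therefore ask for more. The base learner has to handle cost matrices [18], or learn arbitrarily labelled data [6], or exceed accuracy $1/k$ whenever it is told that only $k$ groups remain [5, 8]. For $k=2$ the last condition brings back the threshold $1/2$.

In this paper we keep the threshold $1/K$, the ordinary error rate and noise-free labels. Our additional assumption is that the base learner also works on objects formed by writing $m$ examples side by side. We prove three results.

1. **The threshold.** Accuracy $\rho$ on $m$-tuples can always be boosted to lists of $\ell<K$ groups if and only if $\rho>\max\{1/K,(\ell+1)^{-m}\}$ (Theorems 1–3). So every advantage over random guessing yields a strong classifier exactly when $m\ge\log_2K$.
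2. **The cost.** For $m=\lceil\log_2K\rceil$ and $\rho=(1+\eta)/K$ with $0<\eta\le1$, it suffices to make $O(\eta^{-2}\log^2K\log(K/\varepsilon))$ calls, although the advantage is only $\eta/K$. For base classifiers of a given size, the sample size is polylogarithmic in $K$ too (Corollary 1). If $K$ is a power of two and $\varepsilon$ is small, the number of calls is optimal. If the base classifiers are also not too small, the sample size is optimal up to logarithmic factors (Theorems 3 and 4).
3. **Weak and strong learnability.** Many multiclass families contain their own tuple problems, because $K$ labels have room for $\log_2K$ binary answers. For these families the assumption follows from ordinary weak learnability. Beating random guessing in polynomial time is then equivalent to strong learning in polynomial time (Theorem 5).

Tuples have been used in twoclass boosting by Boneh and Lipton [3] and by Prairie and Tan [19]. They assume closure under XOR in order to keep the distribution fixed or to save calls. For two groups, distribution-free boosting is possible without tuples, whereas here the tuples decide whether it is possible at all. Products of concept classes appear in list learning in [13]. In complexity theory it is known that excluding one of the $2^m$ answer patterns for every $m$ inputs leads to small circuits [2].

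Our decoding step is a direct product argument in the tradition of [7, 14, 15], and its search follows [7]. Those arguments would suffice for the qualitative statements, but they use a number of independent labelled tuples that is polynomial in $K$. We show that a pool of examples of polylogarithmic size can be recombined instead. The reason is that the search leaves a spread set of successful tuples, an idea familiar from the sunflower lemma [1].

## 2 Derivation of AdaBoost.M1T

**Definition 1.** An *$(m,\rho)$-learner* for the target $c$ is given a map $\varphi:G^m\to G$ and a distribution $Q$ on $X^m$. It returns a classifier $h:X^m\to G$ with

$$Q\big\{h(x_1,\dots,x_m)=\varphi(c(x_1),\dots,c(x_m))\big\}\ge\rho .$$

The booster can produce labelled tuples from $\mathcal L$, so a call is an ordinary training run on a problem with $K$ groups.

Consider again a learner that only knows two candidates for each object. For an $m$-tuple it is left with $2^m$ candidates. If $2^m\ge K$, these can be spread over all $K$ labels, and its knowledge no longer helps it to beat random guessing. The same reasoning applies to $q$ candidates if $q^m\ge K$.

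We therefore fix $q\in\{2,\dots,K\}$ and aim at lists of at most $q-1$ groups. The case $q=2$ is ordinary classification. We assume

$$\rho>\max\{1/K,\;q^{-m}\}\tag{1}$$

and set

$$K'=\min\{K,q^m\},\qquad a=\frac{(\rho K')^{1/m}}{q},\qquad \gamma=a-\frac1q .\tag{2}$$

Then $a\le1$, and (1) says that $\gamma>0$. Each round has three steps.

*Colouring.* A colouring is a map $\beta:G\to\mathbb Z_q$. It *separates* a set $A$ of $q$ groups if it is one-to-one on $A$. Put $u=q!/(2q^q)$. Before seeing the data we fix a family $\mathcal B$ of $\lceil4\ln(2K^q)/u\rceil$ colourings such that every $A$ is separated by at least the fraction $u$ of them. Independent random colourings have this property with probability at least $1/2$. Indeed, each of them separates $A$ with probability $2u$, so by Chernoff's bound the property fails for $A$ with probability at most $e^{-u|\mathcal B|/4}\le1/(2K^q)$.

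*Forming tuples.* Let $P$ be a distribution on the examples and let $y_i=\beta(g_i)$ be their colours. Number the words $v\in\mathbb Z_q^m$ by $\operatorname{num}(v)=1+\sum_jv_jq^{j-1}$. Given a shift $w\in\mathbb Z_q^m$, a tuple with colour word $y$ gets the label

$$\min\{K,\operatorname{num}(y+w)\},\tag{3}$$

and it is *kept* if $\operatorname{num}(y+w)\le K$. A random shift keeps every tuple with probability $K'/q^m$. So the best shift keeps at least this much of the mass of $P^m$.

We train the base learner on $P^m$ conditioned on the kept tuples. The label of a kept tuple determines its colour word. We can therefore read the base classifier as a map $h:X^m\to\mathbb Z_q^m$, and

$$P^m\{h\text{ gives all }m\text{ colours correctly}\}\ge\rho K'/q^m=a^m.\tag{4}$$

*Decoding and voting.* Inequality (4) suggests that $h$ is worth as much as a classifier of single objects with accuracy $a$. Lemma 1 below extracts one with accuracy at least $a'=1/q+\gamma/2$. We give it the weight of AdaBoost.M1W for $q$ groups,

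$$\alpha=\ln\frac{(q-1)a'}{1-a'}>0,\tag{5}$$

and hold a separate vote inside every set $A$. A group stays on the list if it beats random guessing in every vote in which it takes part.

Figure 1 shows the resulting algorithm, where the letter T stands for tuples. For $m=1$ and $q=K$ it is AdaBoost.M1W with a constant $\alpha$. For $q=2$ the colourings and weights follow Schapire's boosting with output codes [21].

---

**Input:** learning set $\mathcal L$, an $(m,\rho)$-learner, a number $q$ satisfying (1), number of rounds $T$.

**Initialization:** $D_1$ is uniform on the pairs $(i,A)$ with $g_i\in A\subseteq G$ and $|A|=q$.

**For $t=1,\dots,T$:**

- Choose $\beta_t\in\mathcal B$ to maximize $U_t=D_t\{(i,A):\beta_t\text{ separates }A\}$. Let $P_t$ be the distribution of $i$ under $D_t$, given that $\beta_t$ separates $A$.
- Choose the best shift $w_t$ for $P_t$, and train $h_t$ on the kept tuples with the labels (3).
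- Decode $h_t$ into $b_t:X\to\mathbb Z_q$ with $P_t\{b_t(x_i)=\beta_t(g_i)\}\ge a'$.
- Put $f_t(x,g,A)=I(b_t(x)=\beta_t(g))-1/q$ if $\beta_t$ separates $A$, and $f_t(x,g,A)=0$ otherwise.
- Update $D_{t+1}(i,A)=D_t(i,A)\,e^{-\alpha f_t(x_i,g_i,A)}/Z_t$, where $Z_t$ normalizes.

**Output:** with $f=\sum_tf_t$, the list

$$L(x)=\{g:\ f(x,g,A)>0\text{ for all }A\ni g\text{ with }|A|=q\}.$$

---

**Fig. 1.** Algorithm AdaBoost.M1T. Here $I$ is the indicator function.

## 3 Theoretical Analysis of AdaBoost.M1T

A list makes an error on $x$ if it does not contain $c(x)$. In running times, a call of the base learner and an evaluation of a base classifier count as one step each.

**Lemma 1.** *Let $P$ be a distribution on the coloured examples, and let $h:X^m\to\mathbb Z_q^m$ satisfy (4) with $a=1/q+\gamma\le1$ and $\gamma>0$. There is a randomized procedure that returns $b:X\to\mathbb Z_q$ with*

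$$P\{b(x_i)=y_i\}\ge 1/q+\gamma/2 .$$

*Its expected running time and the time to evaluate $b$ are polynomial in $N$, $q^m$ and $1/\gamma$. Apart from $h$, the classifier $b$ is determined by $mn$ coloured examples and $O(mn\ln n)$ bits, where $n=O(mq^2/\gamma^2)$.*

*Proof.* Put $\xi=\gamma/16$ and $\zeta=\xi q^{-2m}$. A *partial tuple* $\sigma$ fills some of the $m$ positions with examples and leaves the others free. Let $p(\sigma)$ be the probability that $h$ is right in all *free* positions when these are filled independently from $P$. If no position is free, then $p(\sigma)=1$. The empty partial tuple has $p\ge a^m$.

(i) We first search for a partial tuple $\sigma$ with $k\ge1$ free positions such that

$$p(\sigma)\ge(1-\xi)a^k,\tag{6}$$

and such that for every nonempty set $S$ of free positions, filled by $x_S\sim P^S$,

$$\Pr\big\{p(\sigma,x_S)>(1+\xi)a^{k-|S|}\big\}\le\zeta .\tag{7}$$

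Start with the empty $\sigma$. In one pass, draw $R=\lceil\ln(4m2^m)/\zeta\rceil$ fillings for every nonempty proper subset $S$ of the $k$ free positions. Estimate each $p(\sigma,x_S)$ by sampling. If some estimate is at least $a^{k-|S|}$, replace $\sigma$ by $(\sigma,x_S)$ and begin a new pass. Otherwise stop. There are at most $m$ passes, and at least one position stays free.

By Hoeffding's inequality, polynomially many samples make all estimates accurate to within $\xi q^{-m}$ with probability at least $3/4$. A set of fillings of probability above $\zeta$ is missed with probability at most $e^{-\zeta R}$. So with probability at least $3/4$, whenever (7) fails in a pass, we draw a filling from the event in (7).

Suppose that both events occur. Since $q^{-m}\le a^m$, every accepted partial tuple satisfies (6), and the search cannot stop while (7) fails for a proper subset. For the set of all free positions, (7) is trivial. Hence the search succeeds with probability at least $1/2$.

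(ii) Next we construct $b$. Let $j$ be the first free position of $\sigma$ and $J$ the set of the other free positions. Let $n=2^\nu$ and $M=2^\mu$ be the smallest powers of two with

$$n\ge 8mq^2/\xi^2,\qquad M\ge2q^{2m}/\xi^2 .$$

For every $l\in J$, independently draw a pool of $n$ examples from $P$, indexed by $\{0,1\}^\nu$, and a uniform binary $\nu\times\mu$ matrix $W_l$. The *probe* $s\in\{0,1\}^\mu$ fills position $l$ with the example of index $W_ls\bmod2$ from its pool. Each probe has distribution $P^J$. Two different probes use the same index in position $l$ with probability $1/n$, independently for different $l$.

To classify $x$, put it in position $j$ and evaluate $h$ with each of the $M$ probes. A probe *passes* if $h$ is right in all positions of $J$. This can be checked, because the colours of the pools are known. Sort the answers in position $j$ of the passing probes. Let $b_r(x)$ be the $r$-th of them, or $0$ if fewer than $r$ probes pass. We take for $b$ the classifier among $b_1,\dots,b_M$ with the highest accuracy under $P$.

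(iii) Assume (6) and (7), and put $\Lambda=a^{k-1}$, so that $q^{-m}\le\Lambda\le1$. Let $x$ be a random example from $P$ and $V$ the fraction of passing probes. Expectations are taken over $x$, the pools and the matrices. We have $E[V\mid x]=p(\sigma,x)$.

Suppose that two different probes share their indices exactly in the positions $O\subseteq J$. This has probability at most $n^{-|O|}$. Given $x$ and the shared examples $x_O$, the two probes pass independently, each with probability at most $p(\sigma,x,x_O)$. The case $O=\emptyset$ contributes at most $p(\sigma,x)^2$ to $E[V^2\mid x]$, and equal probes contribute at most $1/M$. Thus

$$E\big(V-p(\sigma,x)\big)^2\le\frac1M+\sum_{\emptyset\ne O\subseteq J}n^{-|O|}\,E\,p(\sigma,x,x_O)^2 .$$

By (7) with $S=O\cup\{j\}$,

$$E\,p(\sigma,x,x_O)^2\le(1+\xi)^2\Lambda^2a^{-2|O|}+\zeta\le2\Lambda^2q^{2|O|}.$$

Therefore

$$E\big(V-p(\sigma,x)\big)^2\le\frac1M+2\Lambda^2\big((1+q^2/n)^m-1\big)\le\frac1M+\frac{4mq^2}{n}\Lambda^2\le\xi^2\Lambda^2 .$$

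Using (7) with $S=\{j\}$ we also get $E(p(\sigma,x)-\Lambda)_+\le\xi\Lambda+\zeta\le2\xi\Lambda$. Together these give

$$E(V-\Lambda)_+\le3\xi\Lambda .\tag{8}$$

(iv) Let $V^*$ be the fraction of probes that pass and also give the true colour of $x$. Then $EV^*=p(\sigma)$. These probes occupy $MV^*$ consecutive ranks among the first $MV$. Choose $r=\lceil\lambda\Lambda M\rceil$ with $\lambda$ uniform on $(0,1]$. Then $b_r(x)$ is correct with probability at least $(V^*-(V-\Lambda)_+)/\Lambda$. The best $r$ does at least as well as this random one. By (6) and (8), the expected accuracy of $b$ is at least

$$(1-\xi)a-3\xi\ge a-\gamma/4 .$$

As the accuracy is at most $1$, it reaches $a-\gamma/2$ with probability at least $\gamma/4$. We can compute it exactly on $\mathcal L$, so we repeat (i) and (ii) until this happens. The expected number of trials is at most $8/\gamma$.

Finally, $\sigma$ and the pools contain at most $mn$ examples. The free positions, the matrices and $r$ take at most $m+m\nu\mu+\mu$ bits, and $\mu\le n$. □

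**Theorem 1.** *Suppose that AdaBoost.M1T uses an $(m,\rho)$-learner and that (1) holds. Then $|L(x)|\le q-1$ for all $x\in X$, and*

$$\frac1N\sum_{i=1}^NI\big(g_i\notin L(x_i)\big)\le\binom{K-1}{q-1}e^{-u\gamma^2T/4}.$$

*The expected running time is polynomial in $N$, $T$, $K^q$, $q^m$ and $1/\gamma$.*

*Proof.* (i) If $\beta_t$ separates $A$, exactly one group of $A$ has the colour $b_t(x)$. Hence $\sum_{g\in A}f(x,g,A)=0$, and no set $A$ of $q$ groups is contained in $L(x)$.

(ii) If $g_i\notin L(x_i)$, then $e^{-\alpha f(x_i,g_i,A)}\ge1$ for some $A\ni g_i$. By the update rule, the number of errors is therefore at most

$$\sum_{(i,A)}e^{-\alpha f(x_i,g_i,A)}=N\binom{K-1}{q-1}\prod_tZ_t .$$

(iii) Let $a_t\ge a'$ be the accuracy of $b_t$ under $P_t$. Then

$$Z_t=1-U_t+U_t\,e^{\alpha/q}\big(1-a_t+a_te^{-\alpha}\big).$$

The right side decreases in $a_t$. The next calculation is that of [10], with $q$ groups. By (5) and Bernoulli's inequality,

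$$e^{\alpha/q}\big(1-a'+a'e^{-\alpha}\big)=\Big(1+\frac{q\gamma}2\Big)^{1/q}\Big(1-\frac{\gamma/2}{1-1/q}\Big)^{1-1/q}\le1-\frac{\gamma^2}4 .$$

Averaging over $\mathcal B$ shows that $U_t\ge u$. So $Z_t\le1-u\gamma^2/4\le e^{-u\gamma^2/4}$. The running time follows from Lemma 1, since all sets, colourings and shifts can be enumerated. □

To pass from the learning set to new objects, we must exclude base classifiers that memorize the data.

**Definition 2.** A base learner has *size* $d$ if its output is determined by $\varphi$, by $d$ bits and by $d$ examples of the learning set, according to a rule fixed before the learning set is drawn. The booster need not know this rule.

This covers base classes with at most $2^d$ members and learners that run for at most $d$ steps.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$, and let the $N\ge3$ examples be drawn independently from any distribution. Suppose that AdaBoost.M1T uses an $(m,\rho)$-learner of size $d$, that (1) holds, and that*

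$$T=\Big\lceil\frac{4\ln(4K^{q-1}/\varepsilon)}{u\gamma^2}\Big\rceil,\qquad N\ge\frac C\varepsilon\Big(T\Big(d+\frac{m^2q^2}{\gamma^2}\Big)\ln N+\ln\frac1\delta\Big).$$

*Then $L$ has true error at most $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* We use sample compression [17]. By Theorem 1 the training error is at most $\varepsilon/4$. The map $L$ is determined by the colourings, the shifts, the base classifiers and the data of Lemma 1. For large $C$ we have $N\ge\max\{n,\ln K\}$, and so $\ln|\mathcal B|=O(q+\ln N)$. Hence $L$ is described by a sequence of $\kappa=T(d+mn)\le N/2$ examples and by $B=O(\kappa\ln N)$ bits.

Fix the $\kappa$ indices and the bits. The map that they describe is independent of at least $N/2$ of the examples. If its true error exceeds $\varepsilon$, then by Chernoff's bound it errs on at most $\varepsilon N/4$ of these with probability at most $e^{-\varepsilon N/16}$. The total failure probability is thus at most

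$$N^\kappa2^Be^{-\varepsilon N/16}\le\delta .\tag{9}$$

□

**Corollary 1.** *Let $m=\lceil\log_2K\rceil$ and $0<\eta\le1$. Given an $(m,(1+\eta)/K)$-learner of size $d$, AdaBoost.M1T with $q=2$ returns a classifier with error at most $\varepsilon$, with probability at least $1-\delta$. It makes*

$$T\le\big\lceil144\,m^2\eta^{-2}\ln(4K/\varepsilon)\big\rceil$$

*calls, and it suffices that $N\ge C\varepsilon^{-1}\big(T(d+m^4\eta^{-2})\ln N+\ln(1/\delta)\big)$ for an absolute constant $C$. The expected running time is polynomial in $N$, $K$ and $1/\eta$.*

*Proof.* Here $u=1/4$, $K'=K$ and $2^m<2K$. Moreover,

$$\gamma=\tfrac12\big((1+\eta)^{1/m}-1\big)\ge\frac{\ln(1+\eta)}{2m}\ge\frac\eta{3m}.$$

Apply Theorems 1 and 2, and predict any group when the list is empty. □

## 4 Lower Bounds

In the next theorem a booster is any randomized procedure that draws $N$ examples and makes at most $T$ calls. It may choose $\varphi$ and $Q$ freely, inspect the returned classifiers everywhere, and combine them in any way. The proof of (b) adapts Freund's twoclass argument [11].

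**Theorem 3.** *Consider a booster in one of the following two situations.*

*(a) It outputs lists of at most $q-1$ groups, where $2\le q\le K$, $\rho\le\max\{1/K,q^{-m}\}$ and $\varepsilon<1/q$.*

*(b) It outputs a classifier, $2^{-m}<\rho<1$, and $\varepsilon<\frac14\big(4a_0(1-a_0)\big)^T$ with $a_0=\rho^{1/m}$.*

*Then there are a finite set $X$ with the uniform distribution, a target and an $(m,\rho)$-learner for which its error exceeds $\varepsilon$ with probability above $1/2$. The learner has size at most $\log_2\ln(N+2)+C$, where $C$ does not depend on $N$.*

*Proof.* (i) We draw the target together with maps $z_1,\dots,z_R:X\to G$, independently for different objects. Every answer of the learner will have the form $\psi(z_r(x_1),\dots,z_r(x_m))$ with $\psi:G^m\to G$.

In case (a), let $c(x)$ be uniform on $\{1,\dots,q\}$, and let $R=1$ and $z_1\equiv1$. The label of a tuple takes at most $\min\{K,q^m\}$ values. So the best constant has accuracy at least $\rho$, and the learner returns it. Every list of $q-1$ groups misses $c(x)$ with probability at least $e^*=1/q$.

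In case (b), choose $a_1\in(a_0,1)$ such that $e^*=\frac14(4a_1(1-a_1))^T$ still exceeds $\varepsilon$. Let $c(x)$ be uniform on $\{1,2\}$. Independently for each $r$, let $z_r(x)$ equal $c(x)$ with probability $a_1$ and the other value otherwise. A copy $z_r$ is right on all members of a given tuple with probability at least $a_1^m>\rho$.

By Hoeffding's inequality, some $R=O(\ln|X|)$ ensures with probability $9/10$ that for every tuple at least $\rho R$ copies are right on all its members. Averaging over $r$ then shows that for all $\varphi$ and $Q$, some $\varphi(z_r(x_1),\dots,z_r(x_m))$ has accuracy at least $\rho$. The learner returns the first of these.

Let $\pi_1,\pi_2$ be the laws of $T$ different copies at $x$, given $c(x)=1$ or $2$. By the Cauchy–Schwarz inequality, the best prediction of $c(x)$ from these copies has error

$$\tfrac12\sum\min\{\pi_1,\pi_2\}\ge\tfrac14\Big(\sum\sqrt{\pi_1\pi_2}\Big)^2=e^* .$$

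Fewer copies cannot do better.

(ii) Fix the random bits of the booster and the $N$ sampled objects. A *record* consists of $N$ labels and $T$ pairs $(r_t,\psi_t)$. There are at most $K^N(RK^{K^m})^T$ records. Feed a fixed record to the booster, whether or not it is the true one, and define the output arbitrarily if the booster fails. This output is a function of $z_{r_1},\dots,z_{r_T}$ alone.

Given these copies, the errors at different objects are independent. The error at $x$ has probability at least the conditional Bayes error $e(x)$. The $e(x)$ are themselves independent, with mean at least $e^*$. Put $\xi=(e^*-\varepsilon)/2$. Two applications of Hoeffding's inequality show that the error rate is at most $\varepsilon$ with probability at most $2e^{-2\xi^2|X|}$.

(iii) Take $|X|=C'(N+2)$, with $C'$ large and independent of $N$. By a union bound over the records, the booster reaches error $\varepsilon$ with probability at most $1/10$. The learner is valid with probability at least $9/10$. So for some valid choice of $c,z_1,\dots,z_R$ the booster succeeds with probability at most $1/9$. Given $\varphi$, an answer is described by $\lceil\log_2K\rceil$ bits in case (a) and by $\lceil\log_2R\rceil$ bits in case (b). □

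Part (a) shows that (1) is the exact threshold. For accuracies just above $1/K$, the shortest attainable list therefore has

$$\lceil K^{1/m}\rceil-1$$

groups. For $m=1$ this is the single excluded group that a vanishing guessing error provides. For $m=\lceil\log_2K\rceil$ it is a strong classifier.

Now let $K\ge3$ in the setting of Corollary 1. Part (b) gives

$$T\ge\frac{\ln(1/(4\varepsilon))}{-\ln\big(1-(2a_0-1)^2\big)} .$$

If $K=2^m$, then $2a_0-1\le\eta/m\le1/2$, and so $T\ge m^2\ln(1/(4\varepsilon))/(2\eta^2)$. For $\varepsilon\le\min\{1/K,1/8\}$ this matches Corollary 1 up to an absolute constant. For other $K$ we have $2a_0-1\le3/m$ and $a_0\le(2/3)^{1/m}$. This gives $T=\Omega(m^2\ln(1/\varepsilon))$, which matches in the same range of $\varepsilon$ for every fixed $\eta$.

The same factor $m^2/\eta^2$ is needed in the sample size. For the twoclass counterpart see [16].

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $K=2^m\ge4$, $0<\eta\le1$, $\varepsilon\le1/8$ and $d\ge C(m+\ln(1/\eta))$. Suppose that a booster forms its tuples from the learning set, and reaches error $\varepsilon$ with probability $99/100$ for every target, every distribution and every $(m,(1+\eta)/K)$-learner of size $d$. Then, however many calls it makes,*

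$$N=\Omega\Big(\frac{d\,m^2}{\eta^2\varepsilon}\Big).$$

*Proof.* (i) Let $X$ have $n=\lfloor dm^2/(24\eta^2)\rfloor$ points. Put $\theta=2\eta/m\le1$, $\tau=\eta/(3K)$ and $\Lambda=(1+\theta^2)^n/\tau$. For $c,z\in\{1,2\}^X$ let $\omega_c(z)=\prod_x(1\pm\theta)$, with the plus sign where $z(x)=c(x)$.

For uniform $z$ we have $E\omega_c=1$ and $E\omega_c^2=\tau\Lambda$. For every tuple,

$$E\big[\omega_c(z)\,I(z=c\text{ on the tuple})\big]\ge\Big(\frac{1+\theta}2\Big)^m\ge\frac{1+2\eta}K .$$

Replacing $\omega_c$ by $\bar\omega_c=\min\{\omega_c,\Lambda\}$ lowers this expectation by at most $E\omega_c^2/\Lambda=\tau$.

(ii) Draw $R=\lceil\Lambda^2(n+m\ln n+2)/\tau^2\rceil$ uniform maps $z_1,\dots,z_R$. For all $c$ and all tuples, consider the averages over $r$ of $\bar\omega_c(z_r)$ and of $\bar\omega_c(z_r)I(z_r=c\text{ on the tuple})$. There are $2^n(n^m+1)$ such averages. By Hoeffding's inequality, some draw puts all of them within $\tau$ of their means. Fix this draw.

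If $r$ is chosen with probability proportional to $\bar\omega_c(z_r)$, then $z_r$ is right on any given tuple with probability at least

$$\frac{(1+2\eta)/K-2\tau}{1+\tau}\ge\frac{1+\eta}K .$$

So for every target $c\in\{1,2\}^X$ the learner can return the first sufficiently accurate classifier $\varphi(z_r(x_1),\dots,z_r(x_m))$. Its size is

$$\lceil\log_2R\rceil\le12n\eta^2/m^2+O\big(m+\ln(1/\eta)+\ln d\big)\le d .$$

(iii) On tuples from the learning set, the answers depend only on the labelled learning set. Booster and base learner together thus learn the class of all twoclass targets on $n$ points. By [9], any learner for a class that shatters $n\ge2$ points needs $(n-1)/(32\varepsilon)$ examples to reach error $\varepsilon\le1/8$ with probability $99/100$. □

If also $d\ge m^4/\eta^2$, Corollary 1 with constant $\delta$ attains this bound up to a factor $O(\ln(K/\varepsilon)\ln N)$.

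## 5 Application to Weak and Strong Learnability

Let $\mathcal C$ be a family of classifiers $c:\{0,1\}^n\to G$, where $n$ varies and each $c$ has a size $s$. The number $K\ge2$ may be fixed or a parameter, and $m=\lceil\log_2K\rceil$.

All learners below know $n$, $K$ and a bound on $s$. They must succeed with probability $1-\delta$ for every target in $\mathcal C$ and every distribution. Their running time, and that of their output, must be polynomial in $n$, $s$, $K$, $1/\delta$ and, where it occurs, $1/\varepsilon$.

**Definition 3.** The family $\mathcal C$ is *closed under products* if the following holds for every $c\in\mathcal C$, all groups $g\ne g'$ and every $w\in\mathbb Z_2^m$. Some $c'\in\mathcal C$ on $\{0,1\}^{mn}$, of size polynomial in $n$, $s$ and $K$, satisfies

$$c'(x_1,\dots,x_m)=\operatorname{num}(y+w),\qquad y_j=I(c(x_j)=g'),$$

whenever all $c(x_j)$ lie in $\{g,g'\}$ and the right side is at most $K$.

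**Theorem 5.** *If $\mathcal C$ is closed under products, the following are equivalent.*

*(a) $\mathcal C$ can be learned with accuracy $1/K+1/\mathrm{poly}(n,s,K)$.*

*(b) $\mathcal C$ can be learned with any error $\varepsilon$ by lists of $K-1$ groups.*

*(c) $\mathcal C$ can be learned with any error $\varepsilon$.*

*Proof.* (i) Clearly (c) implies (b). Given (b), learn lists with error $1/(2K)$. One of the $K-1$ classifiers that output a fixed position of the list has accuracy at least

$$\frac{1-1/(2K)}{K-1}\ge\frac1K+\frac1{2K^2}.$$

A validation sample finds one with accuracy $1/K+1/(4K^2)$, which proves (a).

(ii) Assume (a). For every pair $A=\{g,g'\}$, run AdaBoost.M1T with $q=2$ on the examples from these two groups, if there are any. Use only the set $A$ and the colouring $I(\cdot=g')$. By Definition 3 the kept tuples are labelled by a member of $\mathcal C$ of polynomial size. So the weak learner reaches accuracy $(1+\eta)/K$ on them for some inverse polynomial $\eta\le1$, and $\gamma\ge\eta/(3m)$.

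The proof of Theorem 1 applies with $U_t=1$. After $T=\lfloor4\gamma^{-2}\ln N\rfloor+1$ rounds, every example of the pair has $f(x_i,g_i,A)>0$. We predict the group that wins all its pairwise votes, or any group if there is none. This classifier has training error zero.

(iii) Allow each call the failure probability $\delta/(3K^2T)$. Stop the algorithm when it exceeds $3/\delta$ times the bound on its expected running time with successful calls. The description of the final classifier is polynomial in $n$, $s$, $K$, $1/\delta$ and $\ln N$. Hence a polynomial $N$ makes the left side of (9) at most $\delta/3$, which proves (c). □

The following families are closed under products.

- **Decision trees with fixed $K$.** Attach to every leaf a copy of the tree that reads the next block of the input. After $m$ levels there are at most $s^m$ leaves, and each of them determines $y$.
- **Branching programs, and ordered read-once branching programs.** Use one copy of the program for every proper prefix of $y$. There are fewer than $2K$ copies.
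- **Networks with one hidden layer.** Let $c(x)=\arg\max_gF(x,g)$, with ties removed by small biases. Copy the hidden layer for each block. Give the group $\operatorname{num}(v)\le K$ the score $\sum_jF(x_j,g^{(j)})$, where $g^{(j)}$ is $g'$ if $v_j\ne w_j$ and $g$ otherwise. The highest score belongs to $v=y+w$.
- **Output codes over any twoclass family.** Let $K=2^m$, and let $\mathcal A$ be a twoclass family closed under inserting irrelevant variables. Take the classifiers whose $m$ label bits belong to $\mathcal A$ after some renaming of the groups. Any two groups differ in one of these bits, and $c'$ applies that bit to each block.

The last example needs no Boolean operation on members of $\mathcal A$, in contrast to closure under XOR. The usual counterexample, the family of all classifiers that use only two of $K\ge3$ groups, is not closed under products.

## 6 Conclusion and Future Work

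We showed that the demand of AdaBoost.M1W, an accuracy above $1/K$, suffices for strong learning when it is met on tuples of $\lceil\log_2K\rceil$ examples, and that shorter tuples do not suffice. For every tuple length we determined the shortest attainable list. For families closed under products this extends the equivalence of weak and strong learnability from two groups to any number of groups, with random guessing as the baseline.

For a fixed base class such as decision stumps, accuracy on tuples is an additional assumption, and our results say nothing new about AdaBoost.M1W on the original data. We have not tested AdaBoost.M1T experimentally, and its running time is polynomial rather than polylogarithmic in $K$. It remains to remove the logarithmic gap in the sample size and to find the optimal number of calls for lists of more than one group.
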